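# An Algorithm for Stable Super-Resolution of Random Spikes in a Ball from Rotationally Averaged Intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $r$ spikes in three dimensions from low-pass Fourier intensities averaged over all orientations, as in powder scattering. The data form a single curve in which about $r^2/2$ unlabeled distances overlap. We assume positive amplitudes of comparable size and independent random locations in the unit ball, with a density that is bounded above throughout and bounded below near the surface. We give a polynomial-time algorithm that, with probability tending to one, recovers the signal up to a rigid motion from $\lceil r\log^{34}r\rceil$ consecutive samples. Arbitrary noise of size $\eta\le r^{-C}$ causes an error of at most $r^C\eta$. At inverse-polynomial noise levels, the sample size and the cutoff frequency are both optimal up to logarithmic factors. The algorithm first assembles the surface from the longest distances and then moves inward, using least squares to keep errors from accumulating.

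## 1. Introduction

A sparse signal can be located far more precisely than its measurement bandwidth suggests, provided that Fourier phases are available [2]. Diffraction experiments record only intensities. These describe the differences between spike locations, so $r$ spikes give rise to order $r^2$ components in the data.

Chen, Eldar and Goldsmith [1] handled this loss in two stages. They resolve all differences with a matrix pencil, and then label them and solve a distance geometry problem. Their method takes $2r^2-2r+2$ noiseless samples. They asked for efficient methods that use fewer samples, and for methods that withstand noise. Later algorithms of this type [3, 4] also begin by resolving every difference. The guarantee for random discrete signals in [5] has a similar quadratic cost.

In powder and solution scattering, the orientation of the object is lost as well, and only the lengths of the differences remain [6]. Inverting these data is a central part of the *nanostructure problem* [7, 8]. A generic point set is determined by its unlabeled distances [9, 10], and it can be rebuilt by trilateration [8, 11]. These guarantees start from a list of individually resolved lengths, and resolving all lengths by a matrix pencil again takes order $r^2$ samples. Fitting the distribution of distances directly has been studied on the line and the circle [12].

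This paper shows that, for random positive spikes in a ball, a nearly linear number of rotationally averaged low-pass samples suffices for efficient and *stable* recovery. Each sample needs only $O(\log r)$ bits of accuracy, so the whole data set is within logarithmic factors of the size of the answer. The amplitudes may all be equal, and a typical resolution cell contains $r^{1-o(1)}$ distances. We know of no published guarantee for these data that combines subquadratic bandwidth, polynomial time and inverse-polynomial noise.

As in backtracking for the turnpike problem [13], we begin with the longest distances and work inward. The main obstacle is that this takes nearly $\sqrt r$ rounds, each of which may amplify errors by a power of $r$. The core of the analysis is an inequality showing that the *unresolved* part of the data removes this amplification after every round.

## 2. Problem Formulation: 3-D Model

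### 2.1 Signal and Measurements

Let $B$ be the closed unit ball in $\mathbb R^3$. Consider
$$x=\sum_{i=1}^r a_i\delta_{t_i},\qquad \hat x(\xi)=\sum_{i=1}^r a_ie^{-\mathrm j\langle \xi,t_i\rangle},\qquad t_i\in B,$$
and put $d_{il}=|t_i-t_l|$. Averaging $|\hat x(k\omega)|^2$ over unit vectors $\omega$ gives Debye's formula
$$y(k)=\sum_{i,l=1}^r a_ia_l\frac{\sin (kd_{il})}{kd_{il}},\tag{1}$$
where the quotient is $1$ at zero. We observe $y(1),\dots,y(m)$, each with an arbitrary error of size at most $\eta$.

Fix a constant $\kappa\ge1$. We work under the following conditions.

1. The amplitudes are unknown, nonrandom numbers in $[1,\kappa]$.
2. The locations are independent and have densities, whose sum $\mu$ satisfies $\mu\le\kappa r$ on $B$.
3. On the shell $1-1/\kappa\le|p|\le1$, we have $\mu(p)\ge r/\kappa$.

Examples include independent uniform points, hollow particles, and one uniform point in each cell of an equal-volume partition of $B$.

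An estimate has *error at most $e$* if all its locations and amplitudes are within $e$ of the truth, after a relabeling and one rigid motion. Reflections count as rigid motions.

### 2.2 Recovery Guarantees

**Theorem 1.** *There is a constant $C=C(\kappa)$ for which the following holds. Assume Conditions 1–3, let $r$ be large, and let $m=\lceil r\log^{34}r\rceil$. With probability $1-O(r^{-1/10})$ over the locations, simultaneously for all $0<\eta\le r^{-C}$ and all noise of size at most $\eta$, Algorithm 1 returns an estimate with error at most $r^C\eta$. The algorithm is given $r,\kappa,\eta$ and uses $\mathrm{poly}(r,\log(1/\eta))$ real arithmetic operations.*

With noiseless samples, $\eta$ can be chosen freely, so the signal is recovered to any precision.

**Theorem 2.** *Let $a_i=1$, let the locations be independent and uniform in $B$, and fix $K>0$. Suppose that, with probability at least $1/2$, an estimator has error at most $r^{-1/2}$ for all noise of size at most $r^{-K}$. Then, for some $c_K>0$ and all large $r$:*

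- *if it reads $y$ at $m$ fixed frequencies, then $m\ge c_Kr$;*
- *if it reads $y$ on the whole interval $[0,k_{\max}]$, then $k_{\max}\ge c_Kr$.*

## 3. Methodology

Throughout, $r$ is large and
$$L=\log r,\qquad \varepsilon=L^7r^{-1/2},\qquad w=L^{-30}r^{-1}.$$
Here $\varepsilon$ is the thickness of a layer and $w$ is the working resolution. Constants $c,C$ depend only on $\kappa$ and may change from line to line. An event is *negligible* if its probability is $r^{-\omega(1)}$. We discard polynomially many such events.

Write $\hat p=p/|p|$. Define the *depth* $h(p)=1-|p|$ and the *defect* $u(p,q)=2-|p-q|$. The identity $|p-q|^2=(|p|+|q|)^2-|p||q||\hat p+\hat q|^2$ gives, for $p,q\in B$,
$$h(p)+h(q)\le u(p,q)\le h(p)+h(q)+\tfrac12|\hat p+\hat q|^2.\tag{2}$$
Long distances therefore join opposite caps of the form
$$\mathrm{Cap}(\omega,\sigma)=\{p\in B:\ h(p)\le\sigma,\ |\hat p-\omega|\le\sqrt\sigma\}.$$
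For small $\sigma$, a cap has volume of order $\sigma^2$. For fixed $q\ne0$, the volume element in the coordinates $\lambda=|p-q|$ and $\rho=|p|$ is
$$2\pi|q|^{-1}\lambda\rho\;d\lambda\,d\rho.\tag{3}$$

### 3.1 Typical Configurations

We use two probability bounds. The *mass* of a set of $j$-tuples of points is $(\kappa r)^j$ times its Lebesgue measure.

**(F1)** Outside a negligible event, a set of mass $M$ contains at most $6M+L^2$ pairwise disjoint tuples of distinct spikes. Indeed, the expected number of families of $k$ such tuples is at most $M^k/k!$.

**(F2)** (Matrix Chernoff bound [17, Theorem 1.1].) Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. Suppose the eigenvalues of $\mathbb EZ$ lie in $[M_-,M_+]$. Then
$$\Pr(\|Z\|\ge t)\le d\,2^{-t/R}\quad(t\ge6M_+),\qquad \Pr(\lambda_{\min}(Z)\le M_-/2)\le d\,e^{-M_-/(8R)}.$$

Let $\mathcal P$ be the following finite list of nonzero polynomials, each in the coordinates of at most 200 points:

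- the difference of the squared lengths of two distinct pairs;
- the signed volume of a tetrahedron;
- the determinant that vanishes when ten points lie on a quadric;
- the test polynomials of Lemmas 5 and 7, for every pattern of indices for which they are not identically zero.

**Lemma 1.** *For some $\gamma=r^{-C}$, the following hold with probability $1-O(r^{-1/10})$.*

- **(T1)** *Any two spikes are at least $r^{-7/10}$ apart.*
- **(T2)** *Every $P\in\mathcal P$ satisfies $|P|\ge\gamma$ at every tuple of distinct spikes.*
- **(T3)** *Every cap with $\sigma\ge\varepsilon/1000$ contains at least $cL^{14}$ spikes.*
- **(T4)** *Any interval of length $6w$ contains $O(L^2)$ of the distances from any one spike.*
- **(T5)** *For $\sigma\ge r^{-1/2}$, at most $Cr\sigma$ spikes have depth at most $\sigma$, and at most $CL^2r\sigma^2$ spikes lie within $\sigma$ of any line.*

*Proof.* Pairs violating (T1) have mass $O(r^{-1/10})$. A fixed nonzero polynomial is smaller than $\gamma$ in modulus on a subset of volume $O(\gamma^c)$ of any bounded region. Tuples violating (T2) thus have mass $O(r^{200}\gamma^c)$. The other properties follow from (F1), (F2) and a union bound over nets of polynomial size. ∎

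We assume (T1)–(T5) from now on. A *sector at $p$* is a set
$$\{p-\lambda e:\ \lambda\in I,\ |e|=1,\ |e-z|\le\theta\},$$
where $I\subset[1/2,2]$ is an interval, $|z|=1$ and $\theta\ge r^{-1/4}$. Its *size* is $r|I|\theta^2$, which bounds its mass up to a constant.

**Lemma 2.** *Assign to each point $p$ a nonrandom sector $\Sigma(p)$ of size $n(p)$. Outside a negligible event, the following holds for all spikes $p,p'$, possibly equal. The number of pairs of spikes $(q,q')$ with*
$$q\in\Sigma(p),\qquad q'\ne p',\qquad \{p,q\}\ne\{p',q'\},\qquad \big||p-q|-|p'-q'|\big|\le3w$$
*is $O(L^4+L^{-28}n(p))$.*

*Proof.* Condition on $p,p'$ and write $n=n(p)$. By (T4), the cases $q=p'$ and $q'=p$ contribute $O(L^2)$ pairs.

The remaining pairs with $q\ne q'$ have mass $O(nrw)$. By (F1), a maximal disjoint family of them has $O(nrw+L^2)$ members. Every such pair meets this family, and by (T4) each spike lies in $O(L^2)$ pairs. This gives the stated bound.

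Finally, let $q=q'=p-\lambda e$. Then $\Delta=|p-p'|\ge r^{-7/10}$. Expanding $|q-p'|^2$ shows that
$$\big|\langle e,(p-p')/\Delta\rangle-\Delta/(2\lambda)\big|\le Cw/\Delta.$$
For each $\lambda$, this band of directions has area $O(w/\Delta)$. If $\Delta\le1/2$, the band stays away from its poles, so its intersection with $\{|e-z|\le\theta\}$ has area $O(\theta w/\Delta)$. In both cases the intersection has area $O(r^{-1/20}\theta^2)$. The points $q$ therefore have mass $O(r^{-1/20}n)$, and (F1) applies. ∎

For each level $s\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1]$, let $E_s$ be the set of pairs of spikes $\{p,q\}$ with
$$\max(h(p),h(q))>s,\qquad u(p,q)\le s+7\varepsilon.$$
Call a pair *isolated at level $s$* if no other pair in $E_s$ has a length within $3w$ of its own.

**Lemma 3.** *Outside a negligible event, for every level $s$ and spike $p$, the pair $\{p,q\}$ is isolated at level $s$ for all but $O(L^6)$ of the spikes $q\in\mathrm{Cap}(-\hat p,4\varepsilon)$.*

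*Proof.* Condition on $p$. The cap lies in a sector of size $O(L^{14})$. If $\{p',q'\}\in E_s$ spoils the isolation of $\{p,q\}$, call $\{q,p',q'\}\setminus\{p\}$ a *witness*.

Witnesses in which the two pairs share a spike have mass $O(L^{14}rw)$. For the others, suppose $h(p')>s$. Then (2) gives $h(q')\le7\varepsilon$ and $h(p')\le s+7\varepsilon$. By (3), these witnesses have mass
$$O(L^{14}\cdot r\varepsilon\cdot r\varepsilon w)=O(L^{-2}).$$
Hence, by (F1), some set $U$ of $O(L^2)$ spikes meets every witness. If $q\notin U$ is spoiled, the spoiling pair contains a spike of $U$. By Lemma 2, each spike of $U$ accounts for $O(L^4)$ such $q$. ∎

### 3.2 Step 1: Recovering isolated distances via local moments

Define the distance measure $\nu=\sum_{i<l}a_ia_l\delta_{d_{il}}$. Let $\Phi(z)=\exp(-1/(1-z^2))$ for $|z|<1$, and let $\Phi$ vanish elsewhere. Let $\chi$ be the convolution of $\Phi(2\,\cdot)$ with the indicator of $[-3/2,3/2]$, normalized to equal $1$ on $[-1,1]$.

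The algorithm uses the data only through the *local averages*
$$\int F\Big(\frac{\lambda-\tau}{w}\Big)\,d\nu(\lambda),\qquad F\in\{\chi,\ z\chi,\ z^2\chi,\ \Phi''\},\quad \tau\in[1/2,3].\tag{4}$$
To compute them, expand $\frac\lambda2F((\lambda-\tau)/w)=\sum_{k\ge1}\beta_k\sin k\lambda$ on $[0,\pi]$. This function vanishes near zero, so $\sum k\beta_k=0$ and the diagonal terms of (1) drop out. The quantity (4) therefore equals
$$\sum_{k\ge1}k\beta_k\,y(k),\qquad\text{where}\quad |\beta_k|\le Ce^{-c\sqrt{kw}}.\tag{5}$$
The decay holds because $F$ has compact support and belongs to the Gevrey class of order two. Since $mw\ge L^4$, the unobserved terms contribute at most $r^Ce^{-cL^2}$.

Until Section 3.6, we assume that all averages (4) are known to within $\delta$, where $\delta\le r^{-C}$ for a sufficiently large $C$.

**Lemma 4.** *Let $\nu'$ be the part of $\nu$ formed by some set of pairs. Suppose its local averages are known to within $\delta'\le r^{-C}$. For any interval in $[2/3,2]$, one can compute a list with two properties.*

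- *Each entry gives the length and weight of a pair in $\nu'$ to within $r^{O(1)}\delta'$.*
- *Every length of $\nu'$ in the interval that is more than $3w$ from its other lengths is listed.*

*Proof.* For each $\tau\in w\mathbb Z$ within $w$ of the interval, put $z=(\lambda-\tau)/w$. Let $M_j$ be the estimate of $\int z^j\chi(z)\,d\nu'$, for $j=0,1,2$. Report the length $\tau+wM_1/M_0$ and the weight $M_0$ if
$$M_0\ge\tfrac12,\qquad |M_1/M_0|\le\tfrac23,\qquad M_2-M_1^2/M_0\le3\delta'.$$
A separated length at $z_0\in[-1/2,1/2]$ passes this test, since the last expression is at most $M_2-2z_0M_1+z_0^2M_0$.

Conversely, passing implies $\int(z-M_1/M_0)^2\chi\,d\nu'\le6\delta'$. All but $O(\delta'/\gamma^2)$ of the measure $\chi\nu'$ then lies within $\gamma/10$ of $M_1/M_0$. By (T2), this neighborhood contains just one length, and $\chi=1$ there. The reported values thus have error $O(\delta'/\gamma^2)$. Repeated entries are recognized by (T2) and merged. ∎

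### 3.3 Step 2: Recovering the outer layer via rank tests

Apply Lemma 4 to $\nu$ on $[2-6\varepsilon,2]$. Pairs this long form no triangles, so we search for complete bipartite graphs. The next lemma is closely related to the reconstruction theorem for $K_{5,5}$ of Bernstein and Gortler [14], whose proof is computer-assisted. We give a direct argument.

**Lemma 5.** *Let $e_{ab}$, $0\le a,b\le9$, be distinct pairs of indices, with squared lengths $D_{ab}$. Put*
$$N_{ab}=D_{ab}-D_{a0}-D_{0b}+D_{00},\qquad 1\le a,b\le9.$$
*The test polynomial is the sum of the squares of the $4\times4$ minors of $N$. It vanishes for all placements in $\mathbb R^3$ if and only if $e_{ab}=\{p_a,q_b\}$ for twenty distinct indices $p_a,q_b$.*

*Proof.* For a bipartite array, $N_{ab}=-2\langle p_a-p_0,q_b-q_0\rangle$, so $N$ has rank at most three.

For the converse, let $N(\tau)$ be the matrix for a placement $\tau$ on the real line. A placement in $\mathbb R^3$ gives a sum of three such matrices. The polynomials $N_{ab}(\tau)$ are linearly independent, so the matrices $N(\tau)$ span all $9\times9$ matrices.

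Given a singular matrix $Z$, choose nonzero $f,g$ with $f^TZ=0$ and $Zg=0$. Choose $\tau$ with $f^TN(\tau)g\ne0$. For small $\sigma>0$, the matrix $Z+N(\sigma\tau)=Z+\sigma^2N(\tau)$ has larger rank than $Z$. Applying this twice shows that $N(\tau)$ must always have rank at most one.

By unique factorization, $N_{ab}=f_ag_b$ for polynomials $f_a,g_b$. Linear independence rules out constant factors, so the factors are linear. Thus $N_{11}$ is a quadratic form of rank at most two.

A signed sum of the squared lengths of four distinct pairs has rank four if the pairs form a forest. It has rank three if they contain a triangle, since $\pm\alpha^2\pm\beta^2\pm(\alpha+\beta)^2$ has odd determinant. Hence the four pairs in $N_{11}$ form a 4-cycle. The rank of $N$ is unchanged by permuting the rows or columns of $D$, so every $2\times2$ subarray forms a 4-cycle.

Two disjoint pairs can be completed to a 4-cycle in only two ways. Two entries of one column have nine completions, so they must meet. Each column is therefore a star with some center $q_b$. Likewise, each row is a star with some center $p_a$. Vertices of a 4-cycle have degree two, so $p_a\ne q_b$ and $e_{ab}=\{p_a,q_b\}$. Distinctness of the pairs makes all twenty indices distinct. ∎

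Test every $10\times10$ array of distinct listed lengths, and accept it if the test value is below $\gamma/2$. By (T2), exactly the bipartite arrays are accepted. We call them *patches*.

**Lemma 6.** *From the patches one can recover a set $\mathcal O$ of spikes, containing all spikes of depth at most $\varepsilon$, with error $r^C\delta$.*

*Proof. One patch.* We use a linearization known from sensor calibration [15]. Set $q_0=0$, $Q=[q_1\ q_2\ q_3]$, $G=Q^TQ$ and $g=\frac12\operatorname{diag}G$. The known vectors $f_a=\frac12(D_{a0}-D_{ab})_{b=1}^3$ satisfy
$$f_a=Q^Tp_a-g,\qquad D_{a0}=(f_a+g)^TG^{-1}(f_a+g).$$
The ten points $f_a$ lie on no quadric. Interpolation therefore determines this quadratic polynomial, and its leading part gives $G^{-1}$. We obtain $Q$ up to an orthogonal map, then all $p_a$, and then the remaining $q_b$ by trilateration. By (T2), these operations amplify errors by at most $r^C$.

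*Connectivity.* Two patches are *adjacent* if they differ by the exchange of one spike, that is, of one row or column. Consider patches $(U,V)$ with $U\subset\mathrm{Cap}(\omega,\varepsilon)$ and $V\subset\mathrm{Cap}(-\omega,\varepsilon)$. All pairs between these caps have defect at most $4\varepsilon$. By Lemma 3, any twenty spikes of the first cap have listed distances to all but $O(L^6)$ spikes of the second. Together with (T3), this has three consequences.

- Every spike of the first cap belongs to such a patch.
- Any two such patches $(U,V)$ and $(U',V')$ are connected. Choose ten common listed neighbors $V''$ of $U\cup U'$. Exchange $V$ for $V''$, then $U$ for $U'$, then $V''$ for $V'$, one spike at a time.
- There is a patch inside the smaller caps $\mathrm{Cap}(\pm\omega,\varepsilon/1000)$. It also belongs to the family of every $\omega'$ with $|\omega-\omega'|\le\sqrt\varepsilon/2$.

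All these families therefore lie in one connected component, which covers every spike of depth at most $\varepsilon$.

To find this component, start from any patch whose estimated defects are at most $\varepsilon/100$. The third consequence shows that one exists. Since $|p+q|^2\le4u(p,q)$ in $B$, any such patch lies in a pair of caps $\mathrm{Cap}(\pm\omega,\varepsilon)$.

*Assembly.* Align adjacent patches on four common spikes, following a spanning tree of the component. Each alignment is a rigid motion with error $r^C\delta$. Errors add under composition of rigid motions, and there are polynomially many patches. The total error is thus $r^C\delta$. Repeated spikes are merged using (T1).

*Amplitudes.* Moving $\omega$ to $-\omega$ connects $(U,V)$ to $(V,U)$ by exchanges. An exchange preserves the colors of the two sides in any proper two-coloring. The graph formed by the pairs in the component is therefore not bipartite. Each spike lies on an odd closed walk of length $O(r)$. The alternating sum of the values $\log(a_ia_l)$ along this walk is twice its log-amplitude. ∎

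The remaining steps commute with rigid motions. We may therefore analyze them in the true coordinate frame.

### 3.4 Step 3: Recovering the next layer via trilateration

Let $s\ge\varepsilon$. Suppose we know a set $\mathcal K\supset\mathcal O$ containing all spikes of depth at most $s$, with error $\delta_1$. Subtract the pairs within $\mathcal K$ from the local averages, and apply Lemma 4 on $[2-s-6\varepsilon,2]$.

By (2), (T3) and Lemma 3, every unknown spike of depth at most $s+4\varepsilon$ has at least four listed distances to spikes of $\mathcal O$. We identify them by the unlabeled trilateration test of [8, 11].

**Lemma 7.** *Let $q_1,\dots,q_4$ be distinct spikes. Let $e_1,\dots,e_4$ be distinct pairs, each with an endpoint outside these four, and with squared lengths $D_a$. Solve the linear equations*
$$|z-q_a|^2-|z-q_1|^2=D_a-D_1,\qquad a=2,3,4.$$
*The test polynomial is $|z-q_1|^2-D_1$ times the squared determinant of this system. It vanishes identically if and only if $e_a=\{p,q_a\}$ for one spike $p$ and all $a$.*

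*Proof.* Sufficiency is clear. For necessity, place the $q_a$ at the vertices of a tetrahedron with six different edge lengths. Wherever the other points are placed, some $z$ satisfies $|z-q_a|^2=D_a$ for all $a$. In particular, the four lengths have bounded differences.

Sending an endpoint outside the tetrahedron to infinity shows that it belongs to all four pairs. The pairs are distinct, so there is only one such endpoint $p$. Hence $e_a=\{p,q_{\pi(a)}\}$ for a permutation $\pi$. Placing $p$ at $q_{\pi(a)}$ forces $z=q_a$. Thus $\pi$ preserves all edge lengths of the tetrahedron and is the identity. ∎

Test all choices of four known spikes and four listed lengths, again with threshold $\gamma/2$. Each accepted choice locates a new spike, and a listed weight gives its amplitude. After merging repetitions, we have a set $\mathcal K'\supset\mathcal K$ containing all spikes of depth at most $s+4\varepsilon$. Its error is at most $\delta_2=r^C\delta_1$.

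### 3.5 Step 4: Resetting the error via least squares

Repeating Step 3 alone would give an error bound that grows exponentially with the number of layers. We therefore refit the known spikes to all the data they explain, including the range where distances overlap.

Put $\varphi(\tau)=w^{-1/2}\Phi''(\tau/w)$ and $\vartheta_i=(\log a_i,t_i)$. For a window parameter $S$, define
$$M_S(\vartheta)=\sum_{i<l}a_ia_l\,\varphi(\cdot-d_{il})\ \in\ L^2([2-S,3]).$$
By (2), only spikes of depth at most $S+w$ contribute. The averages (4) give the true value of $M_S$ to within $r^C\delta$. Call this estimate $\widetilde M$. Let $J_S$ be the derivative of $M_S$ at the true parameters.

**Proposition 1.** *Outside a negligible event, for all multiples $S$ of $\varepsilon$ in $[4\varepsilon,1.1]$ and all $v\in(\mathbb R^4)^r$,*
$$\max_{h(t_i)\le S-\varepsilon}|v_i|\le r^C\Big(\|J_Sv\|+\max_{h(t_i)\le\varepsilon}|v_i|+2^{-L^2}\max_i|v_i|\Big).\tag{6}$$

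The proof is in Section 4. Take $S=s+3\varepsilon$. Let $\tilde\vartheta$ be the estimate from Step 3, and let $\vartheta^0$ be the estimate from Step 2. Over the parameters of $\mathcal K'$, minimize
$$\big\|M_S(\tilde\vartheta)+M_S'(\tilde\vartheta)(\vartheta-\tilde\vartheta)-\widetilde M\big\|^2+\sum_{i\in\mathcal O}|\vartheta_i-\vartheta_i^0|^2+\frac{\delta^2}{\delta_2^2}\,|\vartheta-\tilde\vartheta|^2.\tag{7}$$

Suppose that $\delta_2^2\le\delta$ and $\delta_2/\delta=r^{O(1)}$. The second derivatives of $M_S$ are at most $r^C$, so (7) is at most $r^C\delta^2$ at the truth. The difference $v$ between the minimizer and the truth then satisfies
$$\|M_S'(\tilde\vartheta)v\|\le r^C\delta,\qquad \max_{i\in\mathcal O}|v_i|\le r^C\delta,\qquad |v|\le r^C\delta_2.$$
It follows that $\|J_Sv\|\le r^C(\delta+\delta_2^2)$. By (6), the error is now at most $r^{C_*}\delta$ on $\mathcal O$ and on all spikes of depth at most $s+2\varepsilon$. The constant $C_*$ does not depend on the exponent in $\delta_2/\delta$, because $2^{-L^2}$ absorbs every fixed power of $r$.

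Finally, keep $\mathcal O$ and those spikes $p$ whose estimated value of $\min_{q\in\mathcal O}u(p,q)$ is at most $s+3\varepsilon/2$. By (2) and (T3), the true minimum lies in $[h(p),h(p)+\varepsilon/100]$. Thus every spike of depth at most $s+\varepsilon$ is kept, and every kept spike has error at most $r^{C_*}\delta$.

### 3.6 The Complete Algorithm

> **Algorithm 1.** Super-resolution from rotationally averaged intensities
>
> 1. Evaluate (5) with the observed samples. Initially, set $y(k)=0$ for $k>m$.
> 2. List the isolated long distances and assemble the outer layer $\mathcal O$.
> 3. **For** $s=\varepsilon,2\varepsilon,\dots$, while $s<1$:
>    - subtract the known pairs, list isolated distances, and trilaterate;
>    - solve (7) and keep the spikes selected in Step 4.
> 4. Replace $y(k)$, $k>m$, by the values predicted from the current estimate. Return to line 1, for $O(\log(1/\eta))$ passes in all.

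*Proof of Theorem 1.* Enlarge $C_*$ to cover the error in Lemma 6, and set $\delta_1=r^{C_*}\delta$. If $\delta\le r^{-C}$ with $C$ large, all tests are correct and $\delta_2^2\le\delta$. Steps 3 and 4 then advance from level $s$ to level $s+\varepsilon$ with the same error $\delta_1$. By induction, one pass recovers all spikes with error $r^{C_*}\delta$.

In the first pass, (5) allows $\delta=r^C(\eta+e^{-cL^2})$. An estimate with error $e$ predicts $y(k)$ to within $Cr^2ke$. The next pass may therefore use
$$\delta_{\mathrm{new}}=r^C\big(\eta+e^{-cL^2}r^{C_*}\delta\big)\le r^C\eta+\delta/2.$$
After $O(\log(1/\eta))$ passes, the error is at most $r^{O(1)}\eta$. None of the discarded events depends on the noise.

Each search ranges over tuples of bounded length, and (7) is a linear least-squares problem. By Gevrey regularity, all series and integrals can be evaluated to the required accuracy in $\mathrm{poly}(r,\log(1/\eta))$ operations. ∎

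### 3.7 Discussion

**Optimality.** Theorem 2 follows by counting.

*Proof of Theorem 2.* Put $\rho=r^{-1/2}$. Taking a net of $O(\rho^{-6})$ rigid motions shows that a fixed output has error at most $\rho$ with probability at most
$$C\rho^{-6}\,r!\,(2\rho)^{3r}\le e^{-rL/3}.$$
If the noise can round the data to one of $N$ possibilities, success therefore requires $\log N\ge rL/4$.

Since $0\le y\le r^2$, rounding $m$ samples gives $\log N=O_K(mL)$. This proves the first claim.

For the second, assume $k_{\max}\le r$. The function $y$ is entire and satisfies $|y(k)|\le r^2e^{2|\operatorname{Im}k|}$. Its Chebyshev series on $[0,k_{\max}]$ therefore reaches accuracy $r^{-K}/2$ after $O_K(k_{\max}+L)$ terms. The coefficients are bounded by $2r^2$. Rounding them gives $\log N=O_K((k_{\max}+L)L)$. ∎

**Complexity.** The exponents have not been optimized, and the exhaustive search in Step 2 has very high degree. The guarantee is asymptotic, and we make no claim about practical performance.

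**Comparison with [1].** The method of [1] is deterministic and allows complex amplitudes. It needs distinct moduli, order $r^2$ samples and exact data. Theorem 1 needs random locations in a ball and positive amplitudes. In return, it works with nearly linear bandwidth, equal amplitudes, noise and no orientation information.

## 4. Stability of the Least-Squares Step

We now prove Proposition 1. The main point is that the contributions of different spikes to $J_S$ are nearly orthogonal, even though they overlap heavily.

### 4.1 A Weighted Norm

Fix $S\in[\varepsilon/2,1.1]$. Call $p$ and $q$ *partners* if $u(p,q)\le S+w$, and write $e(p,q)=(p-q)/|p-q|$. For $v_i=(\alpha_i,b_i)\in\mathbb R\times\mathbb R^3$, we have
$$J_Sv=\sum_{i\ne l}B_{il}v_i,\qquad B_{il}v_i=a_ia_l\big[\alpha_i\varphi(\cdot-d_{il})-\langle b_i,e(t_i,t_l)\rangle\varphi'(\cdot-d_{il})\big].$$
The operator $B_{il}$ vanishes unless the two spikes are partners. For a set of indices $Y$ not containing $i$, put $B_i^Y=\sum_{l\in Y}B_{il}$. Also put $B_i=\sum_{l\ne i}B_{il}$.

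Let $\varepsilon_0=\varepsilon/(16L^2)$ and $\ell=r^{-1/2}$, so that $w\le\ell^2$ and $\ell=o(\varepsilon_0)$. Cover $B$ by a grid of cubes of side $\ell$, none centered at the origin. On the cube with center $p_0$, define
$$A=\max(S-h(p_0),\varepsilon_0),\qquad \theta^2=\frac{A}{A+|p_0|},\qquad z=\hat p_0,\qquad n=rA\theta^2.$$
Note that $n\ge rA^2/3\ge cL^{10}$ and $\theta\ge r^{-1/4}$. Using the values on the cube containing $t_i$, set
$$|v_i|_S^2=n\big(\alpha_i^2+w^{-2}\langle b_i,z\rangle^2+w^{-2}\theta^2|b_i|^2\big),\qquad \|v\|_S^2=\sum_{h(t_i)\le S+w}|v_i|_S^2.$$
These quantities increase with $S$, and $|v_i|\le|v_i|_S\le r^C|v_i|$. Changing $A$ by a bounded factor changes $|v_i|_S$ by a bounded factor.

The weights come from the identity
$$|p-\lambda e|^2=(\lambda-|p|)^2+2\lambda\big(|p|-\langle p,e\rangle\big),\qquad |e|=1.\tag{8}$$
Suppose $q=p_0-\lambda e\in B$ is a partner of a point within $O(\ell)$ of $p_0$. Then $\lambda\ge1/2$ and $\lambda-|p_0|\ge1-2A$. By (8), $\lambda|p_0||e-z|^2\le4A$. Consequently,
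$$|e(p,q)-z|\le C\theta\qquad\text{for all $p$ within $O(\ell)$ of $p_0$}.\tag{9}$$
The partners of a spike thus lie in a sector of size $O(n)$. Moreover,
$$\|B_{il}v_i\|\le Cn^{-1/2}|v_i|_S.\tag{10}$$

**Lemma 8.** *Outside a negligible event, for all $Y$ and all distinct $i,j\notin Y$,*
$$\|B_i^Yv_i\|\le C|v_i|_S,\qquad |\langle B_i^Yv_i,B_j^Yv_j\rangle|\le CL^{-6}|v_i|_S|v_j|_S.$$
*The first bound also holds for $B_i$. If $h(t_i)\le S-\varepsilon_0$, then $\|B_iv_i\|\ge c|v_i|_S$.*

*Proof.* By (F1), each spike has $O(n)$ partners. Two terms are orthogonal unless their lengths differ by at most $2w$. Apply Lemma 2 at whichever of the two spikes has the smaller $n$. It bounds the number of overlaps between distinct terms by $CL^{-6}n$. With (10), this proves the upper bounds. It also gives
$$\|B_iv_i\|^2\ge\sum_l\|B_{il}v_i\|^2-CL^{-6}|v_i|_S^2.$$

For the lower bound, condition on $p=t_i$. Here $S-h(p)=(1+o(1))A$. Consider the points $q=p-\lambda e$ with
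$$1-\frac A{2\kappa}\le\lambda-|p|\le1-\frac A{4\kappa},\qquad |e-z|\le\frac{\theta}{4\sqrt\kappa}.$$
By (8), they satisfy $|q|\ge1-1/\kappa$ and $|q|^2\le1-A/(8\kappa)+O(\ell)\le1$. They therefore lie in the shell of Condition 3.

For a spike $t_l=q$, the support of $\varphi(\cdot-\lambda)$ lies inside the window. Since $\varphi\perp\varphi'$,
$$\|B_{il}v_i\|^2\ge c\big(\alpha_i^2+w^{-2}\langle b_i,e\rangle^2\big).$$
The average of $\langle b_i,e\rangle^2$ over the chosen directions is at least $c(\langle b_i,z\rangle^2+\theta^2|b_i|^2)$. So the sum over $l$ has expectation at least $c|v_i|_S^2$. Its terms are independent quadratic forms in four variables, bounded by (10), and (F2) completes the proof. ∎

### 4.2 Average Overlap

Fix a set of indices $Y$. Condition on the locations in $Y$, assuming that they obey the bounds in (T5). For $i\notin Y$, let $X_i$ be $B_i^Y$ written in an orthonormal basis for $|\cdot|_S$. These operators are conditionally independent.

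**Lemma 9.** $\big\|\sum_{i\notin Y}\mathbb E\,X_iX_i^*\big\|\le CL^{-26}$.

*Proof.* Let $f$ be a unit vector in $L^2([2-S,3])$, and put
$$g_0(\lambda)=\langle f,\varphi(\cdot-\lambda)\rangle,\qquad g_1(\lambda)=w\langle f,\varphi'(\cdot-\lambda)\rangle.$$
Because $\varphi$ is a second derivative, each $g\in\{g_0,g_1\}$ has the form $w^2G''$, where both $g$ and $G$ vanish below $2-S-w$. Young's inequality gives $\|g\|^2+\|G\|^2\le Cw$.

Write $e=z+\theta\cdot(e-z)/\theta$. On a cube $Q$, this bounds $\|X_i^*f\|^2$ by $C/n$ times the sum of the squares of five functions, evaluated at $t_i$. Each has the form
$$F(p)=\sum_q c_q(p)\,g(|p-q|).$$
Here $q$ ranges over the spikes in $Y$ that are partners of some point of the doubled cube $2Q$. The coefficient $c_q$ is the amplitude of $q$, possibly multiplied by a coordinate of $(e(p,q)-z)/\theta$. By (9), $|\nabla^jc_q|\le C\ell^{-j}$ on $2Q$ for $j\le2$.

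Take a nonnegative smooth cutoff $\zeta$, equal to one on $Q$ and supported in $2Q$, with the same derivative bounds. Define
$$I_{qq'}=\int\zeta\,c_qc_{q'}\,g(|p-q|)\,g(|p-q'|)\,dp,\qquad m_q=\int_{2Q}(g^2+G^2)(|p-q|)\,dp.$$
Let $\sigma$ be the distance from $q'$ to the line through $p_0$ and $q$. We claim that
$$|I_{qq'}|\le C\min(1,\ell^2/\sigma^2)\sqrt{m_qm_{q'}}.\tag{11}$$

For $\sigma\le C\ell$, this is the Cauchy–Schwarz inequality. Otherwise consider the field $V(p)=\omega\times(p-q')$. It is divergence-free, and $|p-q'|$ is constant along it. Choose the unit vector $\omega$ so that $\psi=V\cdot\nabla|p-q|$ equals $\sigma$ at $p_0$. The derivatives of $\psi$ are bounded, so $\psi\ge\sigma/2$ on $2Q$. Now
$$g(|p-q|)=w^2(\psi^{-1}V\cdot\nabla)^2\,G(|p-q|).$$
Integrate by parts twice. No derivative falls on $g(|p-q'|)$, and we gain a factor $Cw^2/(\sigma\ell)^2\le C\ell^2/\sigma^2$. This proves (11).

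By (T5), each dyadic range of $\sigma$ contributes $O(L^2)$ to $\sum_{q'}\min(1,\ell^2/\sigma^2)$. Exchanging $q$ and $q'$ changes $\sigma$ by a bounded factor. Schur's test therefore gives
$$\int_QF^2\le CL^3\sum_qm_q.$$

Sum over the cubes, using $\mu\le\kappa r$ and $n\ge rA^2/3$:
$$\sum_i\mathbb E\|X_i^*f\|^2\le CL^3\sum_{g\in\{g_0,g_1\}}\sum_q\int_{|p|\le2}\frac{(g^2+G^2)(|p-q|)}{(S-h(p)+\varepsilon_0)^2}\,dp.$$
Wherever the numerator is nonzero, $S-h(p)\ge h(q)-w$. If $|q|\ge1/2$, formula (3) bounds the integral by $Cw/(h(q)+\varepsilon_0)$. If $|q|<1/2$, the denominator is bounded below and the same bound holds. Finally, (T5) gives $\sum_q(h(q)+\varepsilon_0)^{-1}\le CrL$. The total is at most $CL^4rw=CL^{-26}$. ∎

### 4.3 Near-Orthogonality

The next argument follows the decoupling approach used for random subdictionaries [16].

**Lemma 10.** *Outside a negligible event, the following hold.*

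*(a) $\|J_Sv\|\le C\|v\|_S$ for all $v$.*

*(b) If $v$ and $v'$ are supported on a set of spikes containing no two partners, then*
$$\Big|\sum_{i\ne j}\langle B_iv_i,B_jv_j'\rangle\Big|\le\frac CL\|v\|_S\|v'\|_S.$$

*Proof.* First fix $Y$. Let $H$ be the block matrix $(X_i^*X_j)_{i,j\notin Y}$ with its diagonal blocks set to zero. We show that $\|H\|\le1/L$ outside a negligible event.

Split the indices outside $Y$ into two fixed sets $I$ and $I'$, and put $Z=[X_j]_{j\in I'}$. For $i\in I$, condition on $X_i$. By Lemma 9, the terms $\|X_j^*X_i\|^2$, $j\in I'$, have total mean at most $CL^{-26}\|X_i\|^2$. Truncate them at $CL^{-12}$, which changes nothing on the event of Lemma 8. Then (F2) gives
$$\|Z^*X_i\|^2\le CL^{-10}.$$

Next condition on $Z$. Apply (F2) to the matrices $Z^*X_iX_i^*Z$, replacing by zero any that violate this bound. We obtain
$$\big\|Z^*[X_i]_{i\in I}\big\|^2\le C\big(L^{-26}\|Z\|^2+L^{-8}\big).\tag{12}$$

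Write the indices in binary, and use one split for each digit. The blocks of $H$ whose indices first differ at a given digit form a block-diagonal part of the matrix in (12), together with its adjoint. There are $O(L)$ digits, and $\|Z\|^2\le C+\|H\|$. Hence
$$\|H\|^2\le CL^{-24}(1+\|H\|)+CL^{-6},$$
which gives $\|H\|\le1/L$.

Now choose $Y$ at random, including each index independently with probability $\beta\in\{1/2,1/3\}$. By Fubini's theorem and Markov's inequality, outside a negligible set of configurations, the bound on $H$ fails only for a negligible fraction of the sets $Y$. By (10), these sets contribute $r^{-\omega(1)}$ to the averages below.

For $\beta=1/2$, we have $J_Sv=4\,\mathbb E_Y\sum_{i\notin Y}B_i^Yv_i$. Lemma 8 and the bound on $H$ give (a).

For (b), expand the sum into terms $\langle B_{il}v_i,B_{jl'}v_j'\rangle$. In every nonzero term, $l$ and $l'$ differ from both $i$ and $j$. Let $P_1$ be the sum of the terms with $l=l'$, and let $P_2$ be the sum of the others. Averaging the bilinear form of $H$ gives $(1-\beta)^2(\beta P_1+\beta^2P_2)$. The two values of $\beta$ therefore bound $P_1$ and $P_2$ separately. ∎

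### 4.4 Proof of Proposition 1

Only polynomially many nonrandom window parameters occur below. We may assume Lemmas 8 and 10 for all of them.

Fix $S\in[\varepsilon,1.1]$. Let $O$ be the set of spikes of depth at most $S/2+w$. By (2), no two spikes outside $O$ are partners in any window with parameter at most $S$. For $0\le j\le\lfloor L^2\rfloor$, put
$$S_j=S-2j\varepsilon_0,\qquad T_j=\{i\notin O:\ h(t_i)\le S_j+w\}.$$
Note that $S_j\ge S-\varepsilon/8$. Write $v_T$ for the restriction of $v$ to $T$.

Work in the window $S_j$. The lower bound of Lemma 8 applies to every spike in $T_{j+1}$. Together with Lemma 10(b), it gives
$$\langle J_{S_j}v_{T_{j+1}},J_{S_j}v_{T_j}\rangle\ge c\|v_{T_{j+1}}\|_{S_j}^2-\frac CL\|v_{T_{j+1}}\|_{S_j}\|v_{T_j}\|_{S_j}.$$
On the other hand, $J_{S_j}v_{T_j}=J_{S_j}v-J_{S_j}v_O$. By Lemma 10(a), the left side is at most
$$C\|v_{T_{j+1}}\|_{S_j}\big(\|J_Sv\|+\|v_O\|_S\big).$$
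Since the norms increase with the window,
$$\|v_{T_{j+1}}\|_{S_{j+1}}\le C\big(\|J_Sv\|+\|v_O\|_S\big)+\tfrac12\|v_{T_j}\|_{S_j}.$$

For spikes in $O$, the values of $A$ in the windows $S$ and $5S/8$ are comparable. Hence $\|v_O\|_S\le C\|v\|_{5S/8}$. Iterating over $j$ yields
$$\|v\|_{S-\varepsilon/8}\le C\big(\|J_Sv\|+\|v\|_{5S/8}+2^{-L^2}\|v\|_S\big).\tag{13}$$

Because $5S/8\le3S/4-\varepsilon/8$, the middle term can be bounded by (13) with $3S/4$ in place of $S$. Continue as long as the window parameter is at least $\varepsilon$. This takes $O(L)$ rounds, each costing a constant factor, so the total cost is $r^C$. The last middle term involves only spikes of depth at most $5\varepsilon/6+w\le\varepsilon$. Comparing the weighted and Euclidean norms gives (6). ∎

## 5. Extensions

### 5.1 Finite Powders and Photon Counting

An experiment averages over finitely many orientations and counts finitely many photons. Let $\omega_1,\dots,\omega_N$ be independent uniform directions. Suppose the $k$th measurement is Poisson with mean $\sum_{j=1}^N|\hat x(k\omega_j)|^2$.

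After division by $N$, this measurement has mean $y(k)$ and variance $O(r^4/N)$. If $N\ge r^7\eta^{-2}$, Chebyshev's inequality shows that all $m$ errors are at most $\eta$ with probability $1-O(1/r)$. Under Conditions 1–3, polynomially many particles and photons therefore suffice for any fixed inverse-polynomial accuracy.

### 5.2 Unknown Model Order

The proof uses the value of $r$ only to set scales and thresholds, and to bound the number of spikes by $O(r)$. It applies unchanged if $r$ is replaced, in $m$ and in the algorithm, by an estimate within a factor of two, and $\kappa$ is doubled. The exact number of spikes is then part of the output.

## 6. Conclusion and Future Work

For random positive spikes in a ball, under Conditions 1–3, stable polynomial-time recovery survives the loss of both phase and orientation with only $r\,\mathrm{polylog}\,r$ low-pass samples. Most distances never need to be resolved. Their overlapping contributions are what keep the reconstruction stable.

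The proof relies on a spherical outer boundary and on independent disorder. It does not cover general shapes or nearly perfect crystals. The noise exponent $C$ is large, and its best value for efficient algorithms is not determined here. A practical version would also need a faster way to assemble the outer layer.
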